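# Adversarial learning for nonparametric regression beyond the first order: Exact constant and sharp remainder

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the future inputs of a regression estimator can be moved by a distance $r$. Peng and Yang (2025) showed that the minimax adversarial $L_q$-error over a Hölder class of smoothness $\beta\ge1$ then has order $r+n^{-\beta/(2\beta+d)}$. The first term would be incurred even if the regression function were known. Once it dominates, this rate says nothing about the value of additional data.

We determine the cost of estimation itself. For Hölder functions with Lipschitz constant $L$, Euclidean attacks and $1\le q<\infty$, the minimax error equals $Lr$ plus a remainder of exact order
$$\min\Big\{n^{-\frac{\beta}{2\beta+d}},\ (nr)^{-\frac{\beta}{2\beta+d-1}},\ (n^2r^{d+1})^{-\frac1{d+3}}\Big\}.$$
For a fixed attack, this is the classical rate in dimension $d-1$ with smoothness $\max(\beta,2)$. One estimator attains it for all $r$ simultaneously. In the sup-norm we find the sharp remainder for every $\ell_p$ geometry and attain it adaptively. We also show that, under Euclidean attacks, every linear estimator has a polynomially larger sup-norm remainder.

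## 1 Introduction

A predictor trained on clean data may later be queried at inputs that an opponent has moved (Szegedy et al., 2014; Madry et al., 2018). Part of the resulting error is unrelated to learning. A perturbed input could have come from several clean inputs with different responses, so even a predictor built from the true regression function makes errors. The rest is due to the finite sample, and only that part can be reduced by collecting data.

Peng and Yang (2025) studied this problem for $\beta$-Hölder regression functions on $[0,1]^d$ and attacks of magnitude $r$. For $\beta\ge1$, they proved that the $q$-th root of the minimax adversarial $L_q$-risk has order
$$r+n^{-\frac{\beta}{2\beta+d}}.\tag{1.1}$$
The same holds for the sup-norm risk with $n/\log n$ in place of $n$. A piecewise local polynomial (PP) estimator attains these rates.

It is tempting to identify the two terms of (1.1) with the two sources of error. However, (1.1) holds only up to constant factors. It carries no information about $n$ once $r$ exceeds $n^{-\beta/(2\beta+d)}$, which eventually happens for every attack of fixed size. This leaves two questions: to what value does the minimax risk converge, and how fast?

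### 1.1 Contributions

We answer both questions for $\beta\ge1$. We keep the model and the risk of Peng and Yang (2025), and record the Lipschitz constant $L$ as a separate parameter of the Hölder class.

First, the minimax error equals $Lr+\Theta(\rho)$ for an explicit rate $\rho$, with no logarithmic gap between the bounds (Theorem 1). The second term of (1.1) is the true cost of estimation only when $r\lesssim n^{-1/(2\beta+d)}$. Beyond that radius the cost decreases polynomially in $r$, through up to two further regimes. For example, take Lipschitz functions, a fixed Euclidean attack and finite $q$. The cost is then $n^{-2/(d+3)}$ rather than $n^{-1/(d+2)}$, and our lower bound shows that it can be reduced no further.

Second, we construct optimal estimators that do not use $r$ (Theorems 2 and 3). They rest on a simple observation: if $f$ and $g$ are both $L$-Lipschitz, then
$$|g(z)-f(x)|\le L\|z-x\|+\min_{u\in[x,z]}|g(u)-f(u)|.\tag{1.2}$$
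To push the error above $Lr+\epsilon$ by a move of length $r$, the adversary therefore needs a whole segment on which the estimator is wrong by $\epsilon$. Averages of residuals over thin tubes detect such segments.

Third, nonlinearity is necessary in the sup-norm (Theorem 4). For $\beta\ge2$ and Euclidean attacks, every estimator that is linear in the responses pays the full second term of (1.1). This includes the PP estimator with any deterministic tuning.

### 1.2 Other related work

The closest earlier bound with leading constant one is due to Peng and Yang (2024). In the sup-norm, their plug-in estimator exceeds the ideal adversarial loss by at most the standard risk. Their lower bound is the maximum of these two quantities.

For $q=2$, Hou, Peng and Yang (2026) obtain the analogue of (1.1) for Sobolev balls by projecting an estimator onto the class. In our setting, such a projection gives $Lr+O(n^{-\beta/(2\beta+d)})$. Peng (2026) proves a general two-term formula up to constants. He also shows that the localized sup-norm risk, which underlies the upper bound in (1.1), never converges faster than the standard risk. Interpolation and classification are treated by Peng and Yang (2026) and Zhang, Peng and Yang (2026). To our knowledge, no earlier work bounds the remainder by less than the standard rate, or bounds it from below when the attack term dominates.

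Several of our tools have precedents.

- Fitting under multiscale constraints on residuals is developed by Nemirovski (2000) and Davies and Kovac (2001). Scans over line segments are studied by Arias-Castro, Donoho and Huo (2005).
- Lemma 7 is a quantitative version of the Lipschitz regularity of transport ray directions (Caffarelli, Feldman and McCann, 2002).
- The pairing of inputs in Lemma 1 follows the transport bounds of Bhagoji, Cullina and Mittal (2019) and Pydi and Jog (2020).
- The averaging argument against linear estimators is in the spirit of Donoho and Johnstone (1998).

### 1.3 Organization

Section 2 defines the problem, and Section 3 states the results and describes the estimators. Section 4 proves the lower bounds. Section 5 discusses what remains open. The upper bounds are proved in the Appendix.

## 2 Problem setup

### 2.1 Notation

Let $\Omega=[0,1]^d$, let $x_0$ be its center, and let $\Omega_0=[1/3,2/3]^d$. We write $\|\cdot\|_p$ for the $\ell_p$-norm, $\|\cdot\|=\|\cdot\|_2$, and $p'$ for the conjugate exponent of $p\in[1,\infty]$. Put $B_p(x,r)=\{z\in\Omega:\|z-x\|_p\le r\}$.

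Constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the fixed parameters of the problem. They never depend on $n$, on the attack, or on the distribution within the class. All results hold for $n$ larger than such a constant. Expectations of nonmeasurable suprema are outer expectations.

### 2.2 Model and data

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $Y=f(X)+\xi$. The input has an unknown density $\mu$ on $\Omega$ with $\mu_{\min}<\mu<\mu_{\max}$, where $0<\mu_{\min}<1<\mu_{\max}$. For a fixed $\sigma>0$, the noise satisfies $\mathbb E[e^{t\xi}\mid X]\le e^{t^2\sigma^2/2}$ for all real $t$.

### 2.3 Adversarial $L_q$-risks

An attack assigns a set $A(x)\subseteq\Omega$ to every $x\in\Omega$. With $X$ independent of the sample, define
$$\mathcal R_{A,q}(\hat f,f)=\Big(\mathbb E\sup_{z\in A(X)}|\hat f(z)-f(X)|^q\Big)^{1/q},\qquad \mathcal R_{A,\infty}(\hat f,f)=\mathbb E\sup_{x\in\Omega}\sup_{z\in A(x)}|\hat f(z)-f(x)|.$$
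These are the risks of Peng and Yang (2025), with a $q$-th root taken when $q<\infty$.

### 2.4 Basic definitions

For $\beta\ge1$, let $k_\beta=\lceil\beta\rceil-1$ and
$$\|f\|_{\mathcal H^\beta}=\max_{|\alpha|\le k_\beta}\sup_\Omega|D^\alpha f|+\max_{|\alpha|=k_\beta}\sup_{x\ne z}\frac{|D^\alpha f(x)-D^\alpha f(z)|}{\|x-z\|^{\beta-k_\beta}}.$$

**Definition 1 (Function class).** Fix $L>0$ and $H\ge2\sqrt d\,L$. The class $\mathcal F_p(\beta)$ consists of the functions with $\|f\|_{\mathcal H^\beta}\le H$ and $|f(x)-f(z)|\le L\|x-z\|_p$ on $\Omega$. We write $\mathcal P_p(\beta)$ for the distributions in Section 2.2 with $f\in\mathcal F_p(\beta)$.

This class lies between the Hölder balls of radii $L/d$ and $H$, so the extra parameter does not affect (1.1). The condition on $H$ places the centered linear functions of slope $L$ used below strictly inside the Hölder ball.

**Definition 2 (Attacks).** Let $v=e_1$ if $p\le2$, and $v=d^{-1/p}(1,\dots,1)^\top$ if $p>2$. The class $\mathcal T_p(r)$ consists of the attacks with
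$$\{x+tv:|t|\le r\}\cap\Omega\subseteq A(x)\subseteq B_p(x,r)\quad\text{for all }x\in\Omega.$$

The ball attack $B_p(x,r)$ always belongs to $\mathcal T_p(r)$. The class $\mathcal T_2(r)$ also contains the $\ell_s$-ball attacks for $0<s\le2$ and the attack on the first coordinate alone. Our object of study is
$$V_{n,q}(A)=\inf_{\hat f}\sup_{\mathcal P_p(\beta)}\mathcal R_{A,q}(\hat f,f).$$

**Definition 3 (Rate).** Let $\kappa=p\wedge2$ if $p<\infty$, and $\kappa=1$ if $p=\infty$. For $N\ge1$ and $0\le r\le1$, put
$$\rho_N(r)=\min\Big\{N^{-\frac{\beta}{2\beta+d}},\ (Nr)^{-\frac{\beta}{2\beta+d-1}},\ r\,(Nr^{d+2})^{-\frac{\kappa}{2\kappa+d-1}}\Big\},\tag{2.1}$$
where the last two terms are $+\infty$ at $r=0$.

The rate has a geometric description. For $0<\epsilon\le1$, define a length and a width by
$$h_1=r\vee\epsilon^{1/\beta},\qquad h_2=\epsilon^{1/\beta}\vee r^{1-1/\kappa}\epsilon^{1/\kappa}.\tag{2.2}$$
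Then $\epsilon\le h_2\le h_1\le1$, and $\epsilon=\rho_N(r)$ is the unique solution of
$$N\epsilon^2h_1h_2^{d-1}=1.\tag{2.3}$$
Indeed, $h_1h_2^{d-1}$ is the largest of $\epsilon^{d/\beta}$, $r\epsilon^{(d-1)/\beta}$ and $r(r^{1-1/\kappa}\epsilon^{1/\kappa})^{d-1}$, and these give the three terms of (2.1).

The function $\rho_N$ is nonincreasing, and it is constant on $[0,r_N]$, where $r_N=N^{-1/(2\beta+d)}$. Since the powers of $r$ in (2.1) lie in $[-1,0]$, we also have
$$\rho_N(r/6)\le6\rho_N(r),\qquad N^{-1/2}\le\rho_N(r)\le N^{-1/(d+2)}.\tag{2.4}$$

## 3 Minimax rate of convergence

**Theorem 1 (Exact constant and sharp remainder).** *Let $\beta\ge1$, and suppose that either*

*(a) $p=2$, $1\le q<\infty$, $d\ge1$ and $N=n$; or*

*(b) $1\le p\le\infty$, $q=\infty$, $d\ge2$ and $N=n/\log n$.*

*There are constants $c,C,r_0>0$ such that, for all $0\le r\le r_0$ and $A\in\mathcal T_p(r)$,*
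$$Lr+c\,\rho_N(r)\le V_{n,q}(A)\le Lr+C\,\rho_N(r).$$

The theorem follows from Theorems 2, 3 and 5 below. We comment on its leading term and then on its remainder.

The term $Lr$ is exactly the worst-case risk of a learner who knows the distribution. Predicting with $f$ costs at most $Lr$, and Lemma 1 and (4.5) show that no predictor does better for a suitable linear $f$ and design. Thus $V_{n,q}(A)-Lr$ is the increase in worst-case risk caused by the finite sample.

For $p=2$, put $r_N'=N^{-(2-\beta)/(\beta+d+1)}$. The remainder then has three regimes.

| Attack magnitude | Remainder $\epsilon$ | Length $h_1$ | Width $h_2$ |
|---|---|---|---|
| $r\le r_N$ | $N^{-\beta/(2\beta+d)}$ | $\epsilon^{1/\beta}$ | $\epsilon^{1/\beta}$ |
| $r_N\le r\le r_N'$ | $(Nr)^{-\beta/(2\beta+d-1)}$ | $r$ | $\epsilon^{1/\beta}$ |
| $r\ge r_N'$ | $(N^2r^{d+1})^{-1/(d+3)}$ | $r$ | $\sqrt{r\epsilon}$ |

The second regime is absent when $\beta=1$, and the third when $\beta\ge2$. Both lie in the range where (1.1) reduces to $r$.

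As an illustration, take $\beta=1$ in case (a). Reaching the risk $(1+\delta)Lr$ for small $\delta$ requires $n\asymp r^{-(d+2)}\delta^{-(d+3)/2}$ observations. The bound $Lr+O(n^{-1/(d+2)})$ would ask for $r^{-(d+2)}\delta^{-(d+2)}$.

**Remark 1.** Unlike (1.1), the remainder depends on the norm in which attacks and slopes are measured. For $\beta=1$ and fixed $r$ in case (b), it has order $N^{-\kappa/(2\kappa+d-1)}$. This is $N^{-2/(d+3)}$ for $2\le p<\infty$, but $N^{-1/(d+1)}$ for $p=1$ and $p=\infty$.

### 3.1 Minimax-optimal estimators via tube averages

Fix $\beta_{\max}\ge\beta$, and put $J=\lceil\beta_{\max}\rceil-1$ and $H'=Hd^{\beta_{\max}}$. For $1\le\gamma\le\beta_{\max}$, let $\mathcal G_\gamma$ be the set of functions $g:\Omega\to[-H,H]$ such that

- $g$ is $L$-Lipschitz for $\|\cdot\|_p$;
- on every axis-parallel cube of side $b$ in $\Omega$, $g$ is uniformly within $H'b^\gamma$ of a polynomial of degree at most $J$.

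These sets are compact in the uniform norm and decrease with $\gamma$. Taylor's formula gives $\mathcal F_p(\beta)\subseteq\mathcal G_\beta$.

**Tubes.** For $b\in\{1,1/2,1/4,\dots\}$, divide $\Omega$ into closed cubes of side $b$, called cells. Let $a_P$ denote the center of a cell $P$. A *tube of type* $(s,b)$ is an ordered pair $\tau=(P,Q)$ of cells such that $\|x-z\|_p=s$ for some $x\in P$ and $z\in Q$. Its *middle cubes* are
$$I_j=(1-t_j)P+t_jQ,\qquad t_j=\frac13+\frac{j}{3m},\qquad j=1,\dots,m,\qquad m=1\vee\Big\lceil\frac{s}{12db}\Big\rceil.$$
They have side $b$ and lie in $\Omega$ by convexity. They are also disjoint: if $m\ge2$, then $\|a_P-a_Q\|_\infty\ge s/(2d)$ and $m<s/(6db)$, so their centers are more than $b$ apart in $\ell_\infty$.

Put $\eta(s,b)=(nmb^d)^{-1/2}$. A type, or a tube of that type, is *admissible* if $nb^d\ge\log^2n$ and $s$ is either zero or a power of two in $[1/n,1/2]$.

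**Two statistics.** For $y\in\mathbb R^n$, let $\Pi_I^ky$ be the least squares polynomial of degree at most $k$ fitted to the points $(X_i,y_i)$ with $X_i\in I$. It is set to zero if the fit is not unique. Identifying a function with its vector of values at the design points, define
$$S_\tau(y)=\max_{k\in\{0,J\}}\ \max_{x\in P,\,z\in Q}\Big|\frac1m\sum_{j=1}^m(\Pi_{I_j}^ky)\big((1-t_j)x+t_jz\big)\Big|,$$
$$D_\tau(g)=\min\Big\{L\|u-u'\|_p-|g(u)-g(u')|:\ u\in P\cup Q,\ u'\in\textstyle\bigcup_jI_j\Big\}.$$
The seminorm $S_\tau$ measures an average along the tube. The *slope deficit* $D_\tau(g)$ is nonnegative on $\mathcal G_\gamma$. It is small only if $g$ has nearly maximal slope along part of the tube.

**The estimator.** Let $\mathcal S_N$ consist of $0$ and the powers of two in $[r_N,1/2]$. For $s\in\mathcal S_N$, let $b_N(s)$ be the power of two in $[h_2,2h_2)$, where $h_2$ is given by (2.2) with $r=s$ and $\epsilon=\rho_N(s)$. For $q<\infty$, define
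$$\Phi_s(g)=\frac{b_n(s)^d}{\rho_n(s)^q}\sum_{\tau\text{ of type }(s,b_n(s))}\big(S_\tau(Y-g)-D_\tau(g)\big)_+^q,\qquad \Phi(g)=\max_{s\in\mathcal S_n}\Phi_s(g),$$
where $Y=(Y_1,\dots,Y_n)$. Let $\hat f_{\rm T}$ minimize $\Phi$ over $\mathcal G_\beta$. Here and below a measurable minimizer exists, because the criterion is continuous in $g$ and measurable in the data, and the class is compact.

**Theorem 2 (Minimax upper bound).** *Let $p=2$, $\beta\ge1$ and $1\le q<\infty$. For every $0\le r\le1$ and every attack with $A(x)\subseteq B_2(x,r)$,*
$$\sup_{\mathcal P_2(\beta)}\mathcal R_{A,q}(\hat f_{\rm T},f)\le Lr+C\rho_n(r).$$

Subtracting $D_\tau$ is what avoids a logarithmic factor. Polynomially many tubes may start in each cell, but on average only boundedly many of them have a small deficit (Lemma 7).

### 3.2 Data-driven adaptive estimator

Let $\Psi(g)$ be the maximum of $S_\tau(Y-g)/\eta(s,b)$ over all admissible tubes $\tau$, where $(s,b)$ is the type of $\tau$. Let $\Lambda$ be a constant.

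**Step 1.** Find the largest $\hat\gamma\in\{1+k/\log n:k=0,1,\dots\}\cap[1,\beta_{\max}]$ with $\min_{\mathcal G_{\hat\gamma}}\Psi\le\Lambda\sqrt{\log n}$. Set $\hat\gamma=1$ if there is none.

**Step 2.** Output a minimizer $\hat f_{\rm AT}$ of $\Psi$ over $\mathcal G_{\hat\gamma}$.

This procedure uses neither $\beta$ nor $r$.

**Theorem 3 (Adaptive upper bound).** *Let $1\le p,q\le\infty$, and let $\Lambda$ be sufficiently large. For all $1\le\beta\le\beta_{\max}$, all $0\le r\le1$ and every attack with $A(x)\subseteq B_p(x,r)$,*
$$\sup_{\mathcal P_p(\beta)}\mathcal R_{A,q}(\hat f_{\rm AT},f)\le Lr+C\rho_{n/\log n}(r).$$

### 3.3 Suboptimality of linear estimators

Call an estimator *linear* if $\hat f(z)=\sum_iW_i(z)Y_i$, with weights that may depend on $X_1,\dots,X_n$.

**Theorem 4 (Lower bound for linear estimators).** *Let $p=2$, $d\ge2$, $\beta\ge1$ and $A(x)=B_2(x,r)$ with $0\le r\le1/2$. Every linear estimator satisfies*
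$$\sup_{\mathcal P_2(\beta)}\mathcal R_{A,\infty}(\hat f,f)\ge Lr+c\min\Big\{n^{-\frac{\beta}{2\beta+d}},\ (n^2r^d)^{-\frac1{d+4}}\Big\}.$$

For fixed $r>0$ and $\gamma=\beta\vee2$, a linear estimator thus has remainder at least of order $n^{-\gamma/(2\gamma+d)}$, while $\hat f_{\rm AT}$ attains $(n/\log n)^{-\gamma/(2\gamma+d-1)}$. Without an attack, linear estimators are rate-optimal on the same class.

## 4 Proof of main results

This section proves Theorem 4 and the following bound.

**Theorem 5 (Minimax lower bound).** *Let $\beta\ge1$, and suppose that either*

*(a) $1\le p\le2$, $1\le q<\infty$ and $N=n$; or*

*(b) $1\le p\le\infty$, $q=\infty$, $d\ge2$ and $N=n/\log n$.*

*There are $c,r_0>0$ such that $V_{n,q}(A)\ge Lr+c\rho_N(r)$ for all $0\le r\le r_0$ and $A\in\mathcal T_p(r)$.*

The remainder can be far smaller than $r^2$. We therefore cannot lose a constant factor in $Lr$, nor even discard a boundary layer of width $r$. We first choose a design with no boundary loss. We then perturb a linear function whose slope is slightly below $L$. Throughout this section the noise is $N(0,\sigma^2)$ and independent of $X$.

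### 4.1 Construction of base distributions

For $x\in\Omega_0$, write $\bar g(x)=\{g(x+re_1)+g(x-re_1)\}/2$.

**Lemma 1.** *Let $p\le2$, $0\le r\le1/32$ and $A\in\mathcal T_p(r)$. There is a density $\mu$ on $\Omega$, depending only on $r$ and satisfying $|\mu-1|\le Cr$, with the following property. If $f(x)=L'(x_1-1/2)+\phi(x)$, where $\phi$ is continuous and supported in $\Omega_0$, then every measurable $g$ satisfies*
$$\int_\Omega\sup_{z\in A(x)}|g(z)-f(x)|\,\mu(x)\,dx\ \ge\ L'r+\frac12\int_{\Omega_0}|\bar g-f|.$$

*Proof.* For $r=0$, take $\mu=1$. Otherwise let $\chi$ equal $1$ on $[0,1/8]$, vanish on $[1/4,\infty)$, and be linear in between. With $\lfloor\cdot\rfloor$ the usual integer part, set
$$\vartheta(t)=(-1)^{\lfloor t/(2r)\rfloor}\chi(t),\qquad \nu(t)=1-\vartheta(t+r)-\vartheta(1-t+r)\quad(-r\le t\le1+r).$$
Then $0\le\nu\le2$, $\nu=0$ outside $[r,1-r]$, and $\nu=1$ on $[1/4,3/4]$.

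Since $|\vartheta(t)+\vartheta(t+2r)|\le16r$, the function $\{\nu(t+r)+\nu(t-r)\}/2$ is within $16r$ of $1$ on $[0,1]$. Its integral is $Z=\int_r^{1-r}\nu$, so $|Z-1|\le16r\le1/2$. Put
$$\nu_\pm(x)=\frac{\nu(x_1\pm r)}{2Z},\qquad \mu=\nu_++\nu_-.$$
This is a density with $|\mu-1|\le Cr$.

Let $\mathcal L(x)=\sup_{z\in A(x)}|g(z)-f(x)|$, and put
$$F_+(x)=g(x+re_1)-f(x),\qquad F_-(x)=f(x)-g(x-re_1).$$
Wherever $\nu_\pm(x)>0$, we have $x\pm re_1\in A(x)$ and hence $\mathcal L\ge|F_\pm|$. On $\Omega_0$, both weights equal $1/(2Z)$, and
$$\mathcal L\ge\max(F_+,F_-)=\tfrac12(F_++F_-)+|\bar g-f|.$$
Consequently,
$$\mu\mathcal L\ge\nu_+F_++\nu_-F_-+Z^{-1}1_{\Omega_0}|\bar g-f|.$$

We may assume $\int\mu\mathcal L<\infty$, so that every term is integrable. After a change of variables the terms containing $g$ cancel, and
$$\int(\nu_+F_++\nu_-F_-)=\frac1{2Z}\int\nu(z_1)\{f(z+re_1)-f(z-re_1)\}\,dz=L'r.$$
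The function $\phi$ contributes nothing because $\nu(x_1-r)=\nu(x_1+r)$ on $\Omega_0$. Since $Z^{-1}\ge1/2$, the lemma follows. ∎

The next lemma shows how much room a small reduction of slope creates. Put $\zeta=v/\|v\|^2$, so that $\zeta^\top v=1$, $\|\zeta\|_{p'}=1$ and $\|\zeta\|\le1$.

**Lemma 2.** *Fix $\lambda,B>0$. The following holds for every sufficiently large constant $K$. Let $0<a\le\epsilon\le1$ and $0\le r\le1$, let $h_1,h_2$ be as in (2.2), and assume $Kh_2\le1$. Let $\phi$ be a smooth function with*
$$|v^\top\nabla\phi|\le\frac{Ba}{Kh_1},\qquad |D^\alpha\phi|\le\frac{Ba}{(Kh_2)^{|\alpha|}}\quad(|\alpha|\le k_\beta+1).\tag{4.1}$$
*Then, with $\delta=\frac12\wedge\frac{\lambda a}{Lr}$,*
$$f_\phi(x)=(1-\delta)L\,\zeta^\top(x-x_0)+\phi(x)\quad\text{belongs to }\mathcal F_p(\beta).\tag{4.2}$$
*For $p=2$, the same holds for any unit vector $v=\zeta$.*

*Proof.* The linear part has Hölder norm at most $L(1+\sqrt d/2)\le3H/4$. By (4.1), the derivatives of $\phi$ of order $k_\beta$ have increments at most
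$$CBa(Kh_2)^{-k_\beta}\min\{1,\|x-z\|/(Kh_2)\}.$$
Hence $\|\phi\|_{\mathcal H^\beta}\le CBa(Kh_2)^{-\beta}\le CBK^{-\beta}\le H/4$ for large $K$.

For the Lipschitz condition we use the following fact, valid for a small constant $c$:
$$\|\zeta+y\|_{p'}\le1+\delta/2\quad\text{whenever }y\perp v\text{ and }\|y\|\le c\,\delta^{1-1/\kappa}.\tag{4.3}$$
There are three cases.

- For $p\in\{1,\infty\}$, the left side equals $1$ for all small $y\perp v$.
- For $1<p\le2$, it is at most $1+\|y\|^{p'}$, and $1/p'=1-1/\kappa$.
- For $2<p<\infty$, the $\ell_{p'}$-norm is smooth near $\zeta$, with gradient $v$ at $\zeta$. The left side is therefore at most $1+C\|y\|^2$.

Write $\nabla\phi=(v^\top\nabla\phi)\zeta+y$ with $y\perp v$, and put $\theta=1\wedge(a/r)$. From (2.2) and $a\le\epsilon$,
$$a/h_1\le\theta,\qquad a/h_2\le\theta^{1-1/\kappa},\qquad \delta\ge\big(\tfrac12\wedge\tfrac\lambda L\big)\theta.$$
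For large $K$, (4.1) thus gives $|v^\top\nabla\phi|\le L\delta/2$, and (4.3) applies to $y/\{L(1-\delta)\}$. Therefore
$$\|\nabla f_\phi\|_{p'}\le L(1-\delta)(1+\delta/2)+L\delta/2\le L.\qquad∎$$

### 4.2 Assouad's and Fano's methods on thin boxes

*Proof of Theorem 5.* Let $\epsilon=\rho_N(r)$ and $a=c_1\epsilon$ with $c_1\le1$. We choose $\lambda$ first, then $K\ge4\sqrt d$, and finally $c_1$ and $r_0$.

Use orthonormal coordinates whose first axis is parallel to $v$. If $r_0$ is small and $n$ is large, then $Kh_1\le1/(3\sqrt d)$. Hence $\Omega_0$ contains $M$ disjoint open boxes with sides $Kh_1,Kh_2,\dots,Kh_2$ and total volume at least $c_d=(6\sqrt d)^{-d}$.

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported in $(-1/2,1/2)^d$ and equals $1$ on $[-1/4,1/4]^d$. Let $\psi_k$ be its rescaling to the $k$-th box. For $\omega\in\{0,1\}^M$, the function $\phi=a\sum_k\omega_k\psi_k$ satisfies (4.1), with $B$ depending only on $\psi$, $d$ and $\beta$. Denote the resulting function (4.2) by $f_\omega$. Note that $\delta Lr\le\lambda a$.

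Suppose that $\omega$ and $\omega'$ differ in one coordinate. By (2.3), the Kullback–Leibler divergence between the two laws of the sample is at most
$$\frac{n\mu_{\max}a^2K^dh_1h_2^{d-1}}{2\sigma^2}=\frac{\mu_{\max}c_1^2K^d}{2\sigma^2}\cdot\frac nN.\tag{4.4}$$

**Case (a).** Since $\mathcal R_{A,q}\ge\mathcal R_{A,1}$, it suffices to treat $q=1$. Use the design of Lemma 1, which satisfies the density bounds when $r_0$ is small. Take $\lambda=2^{-d-4}c_d$, and choose $c_1$ so that (4.4) is at most $1/2$. By Pinsker's inequality, the total variation distance between neighboring laws is then at most $1/2$.

Changing $\omega_k$ changes $f_\omega$ by $a$ on at least a fraction $2^{-d}$ of the $k$-th box. For any estimator $T$, the two expected $L_1$-errors on that box therefore sum to at least $2^{-d-1}a$ times its volume. Summing over boxes gives
$$2^{-M}\sum_\omega\mathbb E_\omega\int_{\Omega_0}|T-f_\omega|\ge2^{-d-2}c_d\,a=4\lambda a.$$
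Apply this to $T=\bar g$ with $g=\hat f$. Lemma 1, with $L'=(1-\delta)L$, yields
$$\max_\omega\mathcal R_{A,1}(\hat f,f_\omega)\ge(1-\delta)Lr+2\lambda a\ge Lr+\lambda c_1\epsilon.$$

**Case (b).** Use the uniform design and $\lambda=1/8$. If $z\pm rv\in\Omega$ and $f(z\pm rv)=f(z)\pm L'r$ with $L'\ge0$, then $z\in A(z\pm rv)$. So every $g$ satisfies
$$\sup_{x\in\Omega}\sup_{z'\in A(x)}|g(z')-f(x)|\ge\max_\pm|g(z)-f(z\pm rv)|=L'r+|g(z)-f(z)|.\tag{4.5}$$
Let $z_k$ be the center of the $k$-th box. Since $K\ge4\sqrt d$, we have $\psi_k(z_k\pm rv)=1$. Thus (4.5) applies to every $f_\omega$ at every $z_k$, with $L'=(1-\delta)L$.

Keep only the $M$ vectors $\omega$ with exactly one nonzero entry. The vectors $(f_\omega(z_k))_k$ are then $a$-separated in $\ell_\infty$. Since $d\ge2$ and $h_2\le\epsilon^{1/(\beta\vee2)}$, we have $\log M\ge c\log n$. For small $c_1$, (4.4) shows that each of the $M$ laws has divergence at most $\frac14\log M$ from the law with $\omega=0$.

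By Fano's inequality (see Tsybakov, 2009, Chapter 2), every test among them has average error probability at least $1-(\frac14\log M+\log2)/\log M\ge1/2$. Hence $\mathbb E_\omega\max_k|\hat f(z_k)-f_\omega(z_k)|\ge a/4$ for some $\omega$. For this $\omega$,
$$\mathcal R_{A,\infty}(\hat f,f_\omega)\ge(1-\delta)Lr+a/4\ge Lr+c_1\epsilon/8.\qquad∎$$

### 4.3 Linear estimators

*Proof of Theorem 4.* Let $\epsilon$ be the minimum in the statement, so that $n\epsilon^2h_2^d=1$. Use the uniform design, and apply Lemma 2 with $\lambda=1/32$, $B=1$ and $a=c_1\epsilon$. Suppose that a linear estimator has maximal risk at most $Lr+\lambda a$, and write $W_i=W_i(x_0)$.

Given $w\in\mathbb R^d$ with $\|w\|\le1/(Kh_2)$, choose a unit vector $v\perp w$. Both $\phi=0$ and $\phi(x)=a\cos(w^\top(x-x_0))$ satisfy (4.1) and are constant along $v$. For both, (4.5) at $z=x_0$ gives
$$\mathbb E_{f_\phi}|\hat f(x_0)-\phi(x_0)|\le\lambda a+\delta Lr\le a/16.\tag{4.6}$$
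Realize the two models with the same design and noise. By linearity,
$$\mathbb E\Big|\sum_iW_i\cos\big(w^\top(X_i-x_0)\big)-1\Big|\le\frac18.$$

Let $F(x)$ be the average of $\cos(w^\top(x-x_0))$ over the ball $\|w\|\le1/(Kh_2)$. Averaging the last display and applying Plancherel's identity, we get
$$\mathbb E\Big|\sum_iW_iF(X_i)-1\Big|\le\frac18,\qquad \mathbb E\sum_iF(X_i)^2\le Cn(Kh_2)^d=CK^d\epsilon^{-2}.$$
By Markov's inequality, with probability at least $1/2$ we have both $\sum_iW_iF(X_i)\ge1/2$ and $\sum_iF(X_i)^2\le4CK^d\epsilon^{-2}$. The Cauchy–Schwarz inequality then gives $\mathbb E\|W\|\ge c'\epsilon$, where $c'$ does not depend on $c_1$.

Given the design, $\hat f(x_0)$ is Gaussian with variance $\sigma^2\|W\|^2$. So (4.6) with $\phi=0$ implies $\sigma\sqrt{2/\pi}\,c'\epsilon\le c_1\epsilon/16$, which is false for small $c_1$. ∎

## 5 Discussion

For $\beta\ge1$, the attack term in (1.1) can be replaced by the exact value $Lr$, and the statistical term can be reduced to $\rho_N(r)$ but no further. The gain arises because functions with nearly maximal adversarial risk are nearly linear along the direction of attack. Our remainder is a difference of two worst-case risks. It is not the worst-case excess risk studied in parametric models by Dan, Wei and Ravikumar (2020) and Xing, Zhang and Cheng (2021).

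Several cases are not settled here.

- For finite $q$ and $p<2$, Theorems 3 and 5 differ by a logarithmic factor. For finite $q$ and $p>2$, we prove only the upper bound.
- For finite $q$, the least favorable design is within $O(r)$ of uniform, but depends on $r$. We do not determine the remainder for each fixed design.
- The argument relies on (1.2) and does not cover $\beta<1$.

Finally, our estimators use $L$ and $H$, and we have not studied their computational cost.

## Appendix

## A Proof of Theorem 2

### A.1 Technical lemmas

Lemmas 3–6 hold for every $1\le p\le\infty$. The first reduces the problem to moves of a single length. Define
$$E_s(g;x)=\max_{z\in\Omega,\ \|z-x\|_p=s}\big(|g(z)-f(x)|-Ls\big)_+.$$

**Lemma 3.** *Let $0\le r\le1$, and let $s$ be the largest element of $\mathcal S_N$ with $s\le r/3$. Then $\rho_N(s)\le6\rho_N(r)$, and every $L$-Lipschitz $g$ satisfies*
$$\sup_{z\in B_p(x,r)}|g(z)-f(x)|\le Lr+E_s(g;x).$$

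*Proof.* If $r\ge6r_N$, then $s\ge r/6$. Otherwise $\rho_N(r/6)=\rho_N(0)$. In both cases $\rho_N(s)\le\rho_N(r/6)$, and (2.4) applies.

For $z\in B_p(x,r)$, there is $z'\in\Omega$ with $\|z'-x\|_p=s$ and $\|z-z'\|_p\le r-s$. If $\|z-x\|_p\ge s$, take $z'\in[x,z]$. Otherwise take one of $x\pm se_1$ that lies in $\Omega$, and use $2s\le r-s$. Then $|g(z)-f(x)|\le L(r-s)+|g(z')-f(x)|$. ∎

Put $\Delta_\gamma(s,b)=\min\{b^\gamma,s^{1-\kappa}b^\kappa\}$ for $s>0$, and $\Delta_\gamma(0,b)=b^\gamma$.

**Lemma 4.** *Let $N\in\{n,n/\log n\}$, $s\in\mathcal S_N$, $\epsilon=\rho_N(s)$ and $b=b_N(s)$. Then $(s,b)$ is admissible, $\Delta_\beta(s,b)\lesssim\epsilon$, and $\eta(s,b)\lesssim\sqrt{N/n}\,\epsilon$.*

*Proof.* By (2.3) and (2.4),
$$nb^d\ge Nh_2^d=\frac{h_2}{h_1\epsilon^2}\ge\frac1\epsilon\ge N^{1/(d+2)},$$
which gives admissibility. The bound on $\Delta_\beta$ follows by considering which term attains the maximum defining $h_2$. Finally, $mb\gtrsim s\vee b\ge h_1$, so $nmb^d\gtrsim nh_1h_2^{d-1}=n/(N\epsilon^2)$. ∎

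Write $\xi=(\xi_1,\dots,\xi_n)$, and let $\mathfrak X_n$ be the $\sigma$-algebra generated by the design.

**Lemma 5.** *There is an event $\mathcal E\in\mathfrak X_n$ with $\mathbb P(\mathcal E^c)\le e^{-c\log^2n}$ on which every admissible tube $\tau$ of type $(s,b)$ has the following properties.*

*(i) For every middle cube $I$ and $k\in\{0,J\}$, the fit is unique, and $\sup_I|\Pi_I^ky|\le C\max_{X_i\in I}|y_i|$ for all $y$.*

*(ii) For all $t\ge0$, $\mathbb P\{S_\tau(\xi)>t\,\eta(s,b)\mid\mathfrak X_n\}\le Ce^{-ct^2}$.*

*Proof.* For a middle cube $I$ with center $a_I$, let $U_I(u)$ be the vector of monomials of degree at most $J$ in $(u-a_I)/b$. Put
$$G_I=\frac1{nb^d}\sum_{X_i\in I}U_I(X_i)U_I(X_i)^\top.$$
Since $I\subseteq\Omega$, the density bounds place the eigenvalues of $\mathbb EG_I$ between two positive constants. By Bernstein's inequality, an entry of $G_I$ deviates from its mean by more than a given constant with probability at most $2e^{-cnb^d}\le2e^{-c\log^2n}$. There are $O(n^3\log^2n)$ middle cubes in all. So, on an event $\mathcal E$ of the stated probability, the eigenvalues of every $G_I$ lie between two positive constants.

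On $\mathcal E$, the number of design points in $I$ is of order $nb^d$. For both values of $k$, the normal equations give
$$(\Pi_I^ky)(u)=\sum_{X_i\in I}w_i(u)y_i,\qquad \sup_{u\in I}|w_i(u)|\le\frac C{nb^d}.$$
This proves (i).

For (ii), fix $k$, $x$ and $z$. The middle cubes are disjoint, so the average defining $S_\tau(\xi)$ is a linear combination of $O(mnb^d)$ conditionally independent errors, with coefficients $O(1/(mnb^d))$. It is therefore sub-Gaussian with parameter $C\eta(s,b)$.

As a function of $(x,z)$, this average is a polynomial of degree at most $J$. By Lagrange interpolation, its maximal modulus on the cube $P\times Q$ is at most a constant times its maximal modulus on a regular grid of $(J+1)^{2d}$ points. A union bound over this grid and over $k$ proves (ii). ∎

The next lemma is the empirical form of (1.2).

**Lemma 6.** *Suppose that $\mathcal E$ holds and $f,g\in\mathcal G_\gamma$. Let $\tau=(P,Q)$ be an admissible tube of type $(s,b)$, and let $x\in P$ and $z\in Q$ satisfy $\|x-z\|_p=s$. Then*
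$$|g(z)-f(x)|\le Ls+S_\tau(g-f)-D_\tau(g)-D_\tau(f)+C\Delta_\gamma(s,b).$$

*Proof.* For every $u$ in a middle cube, the definition of $D_\tau$ gives
$$|g(z)-f(x)-(g-f)(u)|\le L\big(\|z-u\|_p+\|u-x\|_p\big)-D_\tau(g)-D_\tau(f).\tag{A.1}$$

First take $u=u_j=(1-t_j)x+t_jz\in I_j$. The two distances sum to $s$. On $I_j$, the function $g-f$ is within $2H'b^\gamma$ of a polynomial that $\Pi_{I_j}^J$ reproduces. By Lemma 5(i), $(g-f)(u_j)$ is within $Cb^\gamma$ of $(\Pi_{I_j}^J(g-f))(u_j)$. Averaging (A.1) over $j$ proves the claim with error $Cb^\gamma$.

Now let $s>0$. We use the inequality
$$\|y+y'\|_p+\|y-y'\|_p\le2\|y\|_p+C\|y\|_p^{1-\kappa}\|y'\|_p^\kappa\qquad(y\ne0).\tag{A.2}$$
For $\kappa=1$, this is the triangle inequality. For $1<p<\infty$, it follows by concavity of $t^{1/\kappa}$ from the classical bound
$$\|y+y'\|_p^\kappa+\|y-y'\|_p^\kappa\le2\|y\|_p^\kappa+2\max(1,p-1)\|y'\|_p^\kappa;$$
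see Ball, Carlen and Lieb (1994).

Write a point of $I_j$ as $u=u_j+y'$ with $\|y'\|_p\le db$, and put $y=(z-x)/3$. Since $1/3\le t_j\le2/3$, the triangle inequality and (A.2) give
$$\|u-x\|_p+\|z-u\|_p\le\|y+y'\|_p+\|y-y'\|_p+\frac s3\le s+Cs^{1-\kappa}b^\kappa.$$
Average (A.1) over the design points in $I_j$, and then over $j$. The resulting average of $g-f$ is the term with $k=0$ in $S_\tau(g-f)$. This proves the claim with error $Cs^{1-\kappa}b^\kappa$. ∎

The last lemma counts the tubes with a small deficit. It is the only step that requires the Euclidean norm.

**Lemma 7.** *Let $p=2$, let $f$ be $L$-Lipschitz, and let $t\ge0$ and $R\ge s\vee b$. The number of tubes $\tau=(P,Q)$ of type $(s,b)$ with $D_\tau(f)\le t$ and with $a_P$ in a given ball of radius $R$ is at most*
$$C(R/b)^d(1+st/b^2)^d.$$

*Proof.* If $s\le K_1b$ for a constant $K_1$, each $P$ has $O(1)$ partners $Q$, and the claim is clear. So let $s>K_1b$, with $K_1$ large.

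*Step 1: each tube contains a steep segment that locates it.* Let $y\in P\cup Q$ and $y'\in I_j$ attain $D_\tau(f)$. Let $a$ be the center of the end cell containing $y$, and $a'$ the center of the other. Then $\|a'-a\|=s+O(b)$, and $y'-y=t'(a'-a)+O(b)$ for some $t'\in[1/3,2/3]$. Hence $\|y'-y\|\ge s/4$, and the unit vector $\theta=(y'-y)/\|y'-y\|$ satisfies
$$a=y+O(b),\qquad a'=y+s\theta+O(b).$$

Since $f$ is $L$-Lipschitz, its deficit on a subsegment of $[y,y']$ is at most $t$. Write the endpoints of $[y,y+s\theta/4]$ as $o\pm u$, with the sign of $u$ chosen so that
$$\|u\|=s/8,\qquad f(o+u)-f(o-u)\ge2L\|u\|-t.\tag{A.3}$$
Then $(a,a')$ is within $O(b)$ of $(o-u,o+7u)$ or of $(o+u,o-7u)$. So $(a_P,a_Q)$ is within $O(b)$ of one of four fixed linear functions of $(o,u)$.

*Step 2: steep segments with close midpoints are nearly parallel.* Let $(o,u)$ and $(\tilde o,\tilde u)$ satisfy (A.3), and put $w=o-\tilde o$. Add the two inequalities and exchange the lower endpoints:
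$$\begin{aligned}4L\|u\|-2t&\le\{f(o+u)-f(\tilde o-\tilde u)\}+\{f(\tilde o+\tilde u)-f(o-u)\}\\&\le L\|u+\tilde u+w\|+L\|u+\tilde u-w\|\\&\le2L\big(4\|u\|^2-\|u-\tilde u\|^2+\|w\|^2\big)^{1/2}\\&\le4L\|u\|+\frac{L(\|w\|^2-\|u-\tilde u\|^2)}{2\|u\|}.\end{aligned}$$
The third line uses the parallelogram identity twice, and the fourth uses concavity of the square root. It follows that
$$\|u-\tilde u\|^2\le\|o-\tilde o\|^2+\frac{st}{2L}.$$

*Step 3: counting.* Consider the tubes whose midpoint $o$ lies in a given cell. By Steps 1 and 2, their pairs $(a_P,a_Q)$ lie in four balls of radius $O(b+\sqrt{st})$ in $\mathbb R^{2d}$. These balls contain $O((1+st/b^2)^d)$ pairs of cell centers. Finally, $\|o-a_P\|=O(s)$, so only $O((R/b)^d)$ cells can contain $o$. ∎

### A.2 Bounding the criterion at the true function

We claim that, on $\mathcal E$,
$$\mathbb E[\Phi(f)\mid\mathfrak X_n]\le C.\tag{A.4}$$
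All moments in this subsection are conditional on $\mathfrak X_n$. Fix $s\in\mathcal S_n$, and put $\epsilon=\rho_n(s)$ and $b=b_n(s)$. Define
$$Z_\tau=\epsilon^{-q}\big(S_\tau(\xi)-D_\tau(f)\big)_+^q,\qquad\text{so that}\qquad\Phi_s(f)=b^d\sum_\tau Z_\tau.$$

Suppose that $k\epsilon\le D_\tau(f)<(k+1)\epsilon$ for an integer $k\ge0$. Lemmas 4 and 5(ii) give $(\mathbb EZ_\tau^2)^{1/2}\le Ce^{-ck^2}$. Since $b^2\ge s\epsilon$, Lemma 7 implies that, for every ball $\mathcal B$ of radius $R\ge s\vee b$,
$$\sum_{\tau:\,a_P\in\mathcal B}(\mathbb EZ_\tau^2)^{1/2}\le C(R/b)^d\sum_{k\ge0}(k+2)^de^{-ck^2}\le C(R/b)^d.\tag{A.5}$$
Taking $\mathcal B\supseteq\Omega$ gives $\mathbb E\Phi_s(f)\le C$.

Two tubes whose first cells are more than $C(s\vee b)$ apart use disjoint sets of observations, so their variables $Z_\tau$ are independent. Bound the remaining covariances by the Cauchy–Schwarz inequality, and apply (A.5) twice:
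$$\operatorname{Var}\Phi_s(f)\le Cb^{2d}\cdot b^{-d}\cdot\Big(\frac{s\vee b}{b}\Big)^d=C(s\vee b)^d.$$
For nonzero $s\in\mathcal S_n$, we have $b_n(s)\le2h_1=2s$. The variances therefore have a bounded sum over $\mathcal S_n$, and
$$\mathbb E\max_s\Phi_s(f)\le\max_s\mathbb E\Phi_s(f)+\Big(\sum_s\operatorname{Var}\Phi_s(f)\Big)^{1/2}\le C.$$
This proves (A.4).

### A.3 Completing the proof

Given $r$, choose $s$ as in Lemma 3 with $N=n$, and put $\epsilon=\rho_n(s)$ and $b=b_n(s)$. Since $S_\tau$ is a seminorm,
$$S_\tau(\hat f_{\rm T}-f)\le S_\tau(Y-\hat f_{\rm T})+S_\tau(Y-f).$$
On $\mathcal E$, Lemmas 4 and 6 thus give, for every $x$ in a cell $P$,
$$E_s(\hat f_{\rm T};x)\le C\epsilon+\max_{\tau=(P,Q)}\Big\{\big(S_\tau(Y-\hat f_{\rm T})-D_\tau(\hat f_{\rm T})\big)_++\big(S_\tau(Y-f)-D_\tau(f)\big)_+\Big\},$$
where the maximum is over tubes of type $(s,b)$ with first cell $P$. Take $q$-th powers, bound the maximum by a sum, and integrate over $x$. Since $\Phi(\hat f_{\rm T})\le\Phi(f)$,
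$$\int_\Omega E_s(\hat f_{\rm T};x)^q\,dx\le C\epsilon^q\{1+\Phi_s(\hat f_{\rm T})+\Phi_s(f)\}\le C\epsilon^q\{1+2\Phi(f)\}.$$

Off $\mathcal E$ we have $E_s\le2H$, and $\mathbb P(\mathcal E^c)\le n^{-q/2}\le\epsilon^q$. Together with (A.4) and $\mu\le\mu_{\max}$, this gives $\mathbb E\,E_s(\hat f_{\rm T};X)^q\le C\epsilon^q$. Lemma 3 and Minkowski's inequality now yield
$$\mathcal R_{A,q}(\hat f_{\rm T},f)\le Lr+C\rho_n(r).\qquad∎$$

## B Proof of Theorem 3

Put $N=n/\log n$, and let $q_0=q$ if $q<\infty$ and $q_0=1$ otherwise. There are $O(n^2\log^2n)$ admissible tubes. By Lemma 5 and a union bound, the event
$$\mathcal E'=\mathcal E\cap\big\{\Psi(f)\le\Lambda\sqrt{\log n}\big\}$$
has probability at least $1-n^{-q_0/2}$ when $\Lambda$ is large.

Let $\gamma$ be the largest grid point in Step 1 that does not exceed $\beta$. Then $f\in\mathcal G_\gamma$. On $\mathcal E'$, it follows that $\hat\gamma\ge\gamma$, $\hat f_{\rm AT}\in\mathcal G_\gamma$ and $\Psi(\hat f_{\rm AT})\le\Lambda\sqrt{\log n}$. Hence every admissible tube satisfies
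$$S_\tau(\hat f_{\rm AT}-f)\le2\Lambda\,\eta(s,b)\sqrt{\log n}.$$

Given $r$, choose $s$ as in Lemma 3, and let $b=b_N(s)$. Since $b\ge1/n$ and $\gamma\ge\beta-1/\log n$, we have $\Delta_\gamma(s,b)\le e\,\Delta_\beta(s,b)$. Apply Lemma 6, drop the nonnegative deficits, and use Lemma 4. On $\mathcal E'$, this gives
$$\sup_{x\in\Omega}E_s(\hat f_{\rm AT};x)\le C\rho_N(s).$$
Off $\mathcal E'$, the same supremum is at most $2H$. By (2.4), its $L_{q_0}(\mathbb P)$-norm is therefore at most $C\rho_N(s)$. Lemma 3 and Minkowski's inequality complete the proof. ∎
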